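# Offline RL with Ideal History Summaries: Determining the Attainable Fraction of the Optimal Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) on observation histories is expensive because histories rarely repeat. One proposed remedy is to merge histories that are close in the bisimulation metric of the optimal policy. We ask what this representation is worth when it is exact and given to the learner for free. Suppose that an unknown behavior policy covers the optimal policy with concentrability $C$. For $C\le 2$, a near-optimal policy can be learned from a number of episodes polynomial in the size of the summary. For $C>2$, the largest fraction of the optimal return that such a dataset can guarantee is exactly

$$R(C)=\frac1{\lfloor C\rfloor}+\Big(1-\frac1{\lfloor C\rfloor}\Big)\frac1{C-1}.$$

This function equals $2/C$ at integers and jumps at every integer from 3 on. For non-integer $C$, improving on it takes $\Omega(K/\log K)$ episodes, where $K$ is the number of observation sequences. In particular, the guarantee previously stated for bisimulation summaries cannot hold for any algorithm. We also give an explicit concave objective that attains $2/C$ with any finite policy class containing the optimal policy.

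## 1 Introduction

In dialogue, navigation and other partially observed tasks, a policy has to act on its whole observation history. The number of histories is exponential in the horizon, and tabular guarantees for offline RL scale with that number.

Hong, Dragan and Levine (2023) propose to summarize histories by clustering them under the bisimulation metric $d^*$ of an optimal policy $\pi^*$. This is an attractive target. The metric compares two histories only through what happens when $\pi^*$ is followed, so it can merge far more histories than a metric that compares all actions. Their Theorem 5.1 states that pessimistic value iteration on the summaries is near-optimal once the metric is accurate and the dataset is large relative to the number of summaries.

The learner, however, does not know which actions are optimal, and the summary says nothing about the other ones. We therefore set aside the difficulty of learning the metric and ask: *If the ideal summary is given, how much of the optimal return can offline RL guarantee from a dataset that scales only with the size of that summary?*

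We show that the answer is the fraction $R(C)$ above, where $C$ bounds the history-level concentrability coefficient used by Hong et al. The formula has a simple reading. Up to $\lfloor C\rfloor$ courses of action can look equally good and equally well covered, so the learner has to hedge among them. A wrong choice still keeps a $1/(C-1)$ share of its apparent value.

We first prove that no learner does better until the dataset is exponential in the horizon (Section 4). We then prove that $R(C)$ is attainable for every horizon (Section 5). Finally, we give a simple algorithm that attains $2/C$ without using the bisimulation property (Section 6). Thus, beyond making the policy class small, bisimulation can add at most $R(C)-2/C$ to the guaranteed fraction. This difference is below $1/12$ and vanishes at integers.

## 2 Related Work

**Offline RL under partial coverage.** Rashidinejad et al. (2021) analyze tabular pessimism under single-policy concentrability. They find that $C=2$ separates exponential from polynomial convergence rates in multi-armed bandits. In our setting the same value separates polynomial from exponential sample complexity. With value function approximation, Foster et al. (2022) and Liu et al. (2026) prove lower bounds that grow as the cube root and the square root of the number of states, and Jia et al. (2024) relate the hardness of evaluation to state aggregation. Zhan et al. (2022) and Chen and Jiang (2022) give counterexamples based on ties between actions, which our constructions also use. These works make different assumptions from ours. They show when accurate learning fails, whereas we also determine the best guarantee that remains.

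**State abstraction.** Bisimulation metrics are due to Ferns et al. (2004). Castro (2020) introduced the on-policy version, and Zhang et al. (2021) used it to learn representations. It is classical that an abstraction which preserves the optimal action can mislead a planner (Li et al., 2006). Our lower bound applies to all learners, including those that inspect raw histories.

**Unknown behavior policies.** With known action probabilities, pessimistic importance weighting competes with any covered policy in a finite class (Gabbianelli et al., 2023). Without them, estimation can suffer from the size of the context space (Robins and Ritov, 1997). Ma et al. (2019) study reward-weighted imitation in this case. The closest lower bound to ours is that of Zeng et al. (2024), who show that estimating a treatment effect with $K$ discrete contexts needs order $K/\log K$ samples. Like them, we use the moment-matching method of Jiao et al. (2015) and Wu and Yang (2016). We need it to hide one of several hypotheses while preserving an exact constant. Our upper bound borrows the idea of hedging over a short list from list-decodable learning (Charikar et al., 2017). It passes from Bayesian to worst-case guarantees in the manner of Lattimore and Szepesvári (2019).

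## 3 Preliminaries

We consider a partially observable MDP with horizon $H$, finite observation set $\mathcal O$, finite action set $\mathcal A$, and rewards in $[0,1]$. A history is a sequence $\tau=(o_1,a_1,\dots,o_h)$ with $h\le H$, and $\mathcal H$ is the set of histories. A *prefix* is a pair $y=(\tau,a)$, and $r(y)$ is its mean reward.

Let $m(y)$ be the product of the conditional probabilities of the observations in $y$. Histories with $m=0$ play no role and are ignored. The *flow* $f_\pi(y)$ of a policy $\pi$ is the product of the probabilities that $\pi$ assigns to the actions in $y$. The occupancy of $\pi$ is $mf_\pi$, and its return is

$$J(\pi)=\sum_y m(y)r(y)f_\pi(y).$$

Fix a deterministic optimal policy $\pi^*$. Its flow is the indicator of a set $S^*$ of prefixes.

The learner receives $N$ independent episodes from an unknown history-dependent behavior policy $\pi_\beta$. Write $b=f_{\pi_\beta}$, $\mu=mb$ and $\sigma=\mu r$. As in Hong et al., the concentrability coefficient is $C^*=\max_y m(y)f_{\pi^*}(y)/\mu(y)$. Thus $C^*\le C$ means that $b\ge1/C$ on $S^*$. Hong et al. sample single transitions rather than episodes. A lower bound for episodes covers that model too, and the two coincide when $H=1$.

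**Definition 3.1 (Ideal summary).** Let $\Phi:\mathcal H\to\mathcal Z$ be a map that merges only histories of equal length. It is *ideal* if the action $\pi^*(\tau)$, the mean reward of that action, and the law of the next summary under that action all depend on $\tau$ only through $\Phi(\tau)$.

Histories with the same ideal summary are at $d^*$-distance zero, and they also share their optimal action. Let $\mathcal I(\Phi,C)$ be the set of instances (environment, $\pi_\beta$, $\pi^*$) for which $\Phi$ is ideal and $C^*\le C$. The learner knows $\Phi$ and $C$, and may output any randomized history-dependent policy.

**Leaving the optimal policy.** Coverage of $\pi^*$ limits how often the behavior policy can do anything else. Reward logged outside $S^*$ must therefore understate the reward available there.

**Lemma 3.1.** *If $C>1$ and $C^*\le C$, then every policy $\pi$ satisfies*

$$J(\pi)\ \ge\ \sum_{y\in S^*}m(y)r(y)f_\pi(y)+\frac{C}{C-1}\sum_{y\notin S^*}\sigma(y)f_\pi(y).$$

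**Notation.** We assume $C\ge2$, since the upper bounds for $C=2$ cover smaller values. We write $k=\lfloor C\rfloor$ and $\gamma=1/(C-1)$, so that $R(C)=\gamma+(1-\gamma)/k$. We let $K=|\mathcal O|^H$, $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. All proofs are in Appendix A.

## 4 Showing the Limits of an Ideal Summary

### 4.1 Coverage of Histories

Consider one decision, many contexts, three actions and $C=3$. An unknown action $i$ succeeds in every context, so a summary with a single cell is ideal. In each context, exactly one of the other two actions also succeeds. The behavior policy plays $i$ with probability $1/3$ and the other successful action with probability $2/3$.

In the log, all three actions are equally frequent and always succeed. Until contexts repeat, the learner can only guess, and a guess earns $\frac13+\frac23\cdot\frac12=\frac23$. For non-integer $C$, the symmetry can be made to survive many repetitions.

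**Theorem 4.1 (No learner beats $R(C)$).** *Let $C>2$ and $\varepsilon\in(0,1)$. There are $c,K_0>0$, depending only on $C$ and $\varepsilon$, with the following property. Let $|\mathcal A|=k+1$ and $K\ge K_0$, and let $\Phi(\tau)$ be the length of $\tau$. Suppose that*

$$N\le \frac{cK}{\log K}\quad\text{if $C$ is not an integer},\qquad N\le c\sqrt K\quad\text{if $C$ is an integer}.$$

*Then for every learner there is an instance in $\mathcal I(\Phi,C)$ with $J(\pi^*)=1$ and $\mathbb E J(\hat\pi)\le R(C)+\varepsilon$.*

The classes $\mathcal I(\Phi,C)$ increase with $C$. Hence for every $C>2$, integer or not, a small constant suboptimality requires $\Omega(K/\log K)$ episodes. With binary observations this is $\Omega(2^H/H)$, although the summary has one cell per step. For fixed $H$ and $|\mathcal A|$ we have $|\mathcal H|=\Theta(K)$, so the bound is within logarithmic factors of what tabular pessimism achieves with no summary.

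On these instances, Theorem 5.1 of Hong et al. would give suboptimality $\tilde O(\sqrt{CH^4/N}+CH^3/N)$, so that theorem is false as stated. Its proof applies an aggregation lemma for the optimal value function to the value of the learned policy, and this step fails.

Exact ties are not essential. The proof shows that an arbitrarily small change of rewards makes $\pi^*$ unique.

### 4.2 Coverage of Summaries

To benefit from trajectory stitching, one would like to assume only that the data cover the summary–action pairs visited by $\pi^*$. Under this weaker assumption, no constant fraction of the return survives, even with nearly perfect coverage.

**Proposition 4.1.** *Let $\delta\in(0,1]$, let $H$ be even, let $|\mathcal A|=2$, and let $|\mathcal O|$ be a multiple of 6. There is a map $\Phi$ with at most $3H$ cells such that, for every learner, some instance has the following properties. The summary is ideal, $J(\pi^*)=1$, every summary–action pair is at most $1+\delta$ times as likely under $\pi^*$ as under $\pi_\beta$, and*

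$$\mathbb EJ(\hat\pi)\le(1-\delta/4)^{H/2}+6N/|\mathcal O|.$$

## 5 Attaining the Optimal Fraction

The instances of Theorem 4.1 contain only one real decision. Over many decisions one might expect the loss to compound, as it does in Proposition 4.1. Under coverage of histories it does not.

### 5.1 Hedging over Covered Paths

A *node* is a sequence $v=(z_1,a_1,\dots,z_h,a_h)$ of summaries and actions, with $0\le h\le H$. A *flow on nodes* is a function $f\ge0$ with $f(\emptyset)=1$ and $\sum_a f(v,z,a)=f(v)$ for all $z$ and all $v$ of length below $H$. These are exactly the flows of policies that read only past summaries and actions.

Suppose that $g(v)$ is the learner's belief that $\pi^*$ follows $v$. By Lemma 3.1, reward at a covered node counts in full if $\pi^*$ follows it, and at rate at least $\gamma$ otherwise. The next lemma gives one policy that secures the fraction $R(C)$ at all such nodes at once.

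**Lemma 5.1 (Hedging).** *For any flows $b$ and $g$ on nodes, there is a flow $f$ such that*

$$f(v)\,\big[g(v)+\gamma(1-g(v))\big]\ \ge\ R(C)\,g(v)\qquad\text{whenever } b(v)>\tfrac1{k+1}.$$

The floor function enters here, because a unit of probability splits into at most $k$ pieces larger than $1/(k+1)$.

### 5.2 Finite-Sample Guarantee

There are exponentially many nodes, so the learner cannot estimate the flow of the behavior policy. It does not need to. When the summary is ideal, $\pi^*$ and the Markov chain it induces on $\mathcal Z$ have a short description, and the data carry only a bounded amount of information about that description. We use this to show that a Bayesian forecast of the next episode can stand in for the true data distribution.

**Theorem 5.1 ($R(C)$ is attainable).** *For every $\Phi$, $N$ and $C\ge2$, there is a learner such that on every instance in $\mathcal I(\Phi,C)$,*

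$$\mathbb EJ(\hat\pi)\ \ge\ R(C)\,J(\pi^*)-c_0\,\frac{C^2H^2|\mathcal Z|}{k+1-C}\sqrt{\frac{\log(2HN|\mathcal Z||\mathcal A|)}{N}},$$

*where $c_0$ is an absolute constant.*

The bound does not involve $|\mathcal O|$ or $|\mathcal H|$. Together with Theorem 4.1, it identifies $R(C)$ as the optimal fraction for every $C\ge 2$. The proof does not use the optimality of $\pi^*$. The same guarantee is therefore attainable against any covered deterministic policy that satisfies the conditions of Definition 3.1.

## 6 An Explicit Algorithm for General Policy Classes

The learner of Theorem 5.1 comes from a minimax argument. We now give an explicit one. Let $\Pi$ be a finite class of deterministic policies. For a distribution $p$ on $\Pi$, let $f_p(y)$ be the probability that a policy drawn from $p$ agrees with every action in $y$. Define the increasing concave function

$$G(f)=\frac{C}{C-1}\,f-\frac\lambda2\,(2-Cf)_+^2,\qquad \lambda=\frac{C-2}{C(C-1)}.$$

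> **Algorithm 1: Hedged reward-weighted cloning**
>
> **Input:** logged prefixes $y_h^i$ and rewards $r_h^i$, class $\Pi$, bound $C$.
>
> 1. Find a distribution $\hat p$ that maximizes $\sum_{i=1}^N\sum_{h=1}^H r_h^i\,G\big(f_p(y_h^i)\big)$.
> 2. Return a policy $\hat\pi$ drawn from $\hat p$.

The linear term favors policies that reproduce logged reward. The quadratic term penalizes giving too little probability to a rewarding prefix. At $C=2$ it vanishes, and the algorithm selects a policy that agrees with the most logged reward.

**Theorem 6.1 (Guarantee for Algorithm 1).** *If $\pi^*\in\Pi$ and $C^*\le C$, then*

$$\mathbb EJ(\hat\pi)\ \ge\ \frac2C\,J(\pi^*)-2(C+3)H\sqrt{\frac{2\log|\Pi|}{N}}.$$

With an ideal summary, we take $\Pi$ to be all maps from $\mathcal Z$ to $\mathcal A$, so that $\log|\Pi|=|\mathcal Z|\log|\mathcal A|$. Algorithm 1 is then near-optimal for $C=2$, and it attains the best possible fraction at every integer $C$.

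## 7 Discussion

An exact $\pi^*$-bisimulation summary removes the dependence on the number of histories when $C\le2$. Beyond that threshold it guarantees the fraction $R(C)$ and no more. Recovering the rest from a small dataset takes further information, such as logged action probabilities or a representation that also describes suboptimal actions.

Our results have several limits. Both learners take $C$ as input, and we do not claim that either runs in polynomial time. At integer $C$, we prove that the exact constant $R(C)$ is optimal only up to $N$ of order $\sqrt K$. The hard instances have many hidden states, so they do not rule out better guarantees when the hidden state space is small. Finally, these are worst-case statements, and they are compatible with the empirical gains that Hong et al. report for a bisimulation loss.

## A Proofs

### A.1 Proof of Lemma 3.1

Let $y\notin S^*$, and let $(\tau,a)$ be the shortest prefix of $y$ with $a\ne\pi^*(\tau)$. Then $(\tau,\pi^*(\tau))\in S^*$, so $b(\tau,\pi^*(\tau))\ge1/C$. Since $\sum_{a'}b(\tau,a')\le1$, we get $b(y)\le b(\tau,a)\le1-1/C$. Therefore $m(y)r(y)\ge\frac C{C-1}\sigma(y)$. Substitute this into the formula for $J(\pi)$. ∎

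### A.2 Proof of Theorem 4.1

#### A.2.1 The Instances

Let $\mathcal A=\{0,1,\dots,k\}$. For $u\in\mathbb R_+^{\mathcal A}$, write $|u|=\sum_au_a$. For $i\in[k]$, define the cone $\mathcal U_i=\{u\ge0:u_i\ge|u|/C\}$.

An instance is specified by an index $i\in[k]$ and vectors $q_x\in\mathcal U_i$, one for each *context* $x\in\mathcal O^H$. Let $Q=\sum_x|q_x|$.

- The observation sequence equals $x$ with probability $|q_x|/Q$, regardless of the actions.
- Before step $H$, rewards are zero and the behavior policy plays action 1.
- At step $H$, the behavior policy plays $a$ with probability $q_{x,a}/|q_x|$. The reward is 1 if $a\ne0$ and $q_{x,a}>0$, and it is 0 otherwise.

Let $\pi^*$ play 1 before step $H$ and $i$ at step $H$. It earns 1 in every context, so it is optimal and the length is an ideal summary. The cone condition gives $C^*\le C$. The logged final reward is $\mathbf 1\{a\ne0\}$, so an episode reveals only $(x,a)$.

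Let $B_i$ be the law of $\frac1Ce_i+(1-\frac1C)e_j$, where $j$ equals each element of $[k]\setminus\{i\}$ with probability $\gamma$ and equals 0 otherwise. Its mean is $(1-\frac kC,\frac1C,\dots,\frac1C)$ for every $i$.

When $q_x\sim B_i$, the expected reward $\varphi_i(a)$ of action $a$ is 1 for $a=i$, is 0 for $a=0$, and is $\gamma$ otherwise. Hence

$$\frac1k\sum_{i=1}^k\varphi_i(a)\le R(C)\quad\text{for every }a.\tag{1}$$

**Integer $C$.** Draw $i$ uniformly and then draw the $q_x$ independently from $B_i$. With probability at least $1-(N+1)^2/K$, the $N$ logged contexts and a fresh test context are all distinct. On this event, the data are independent of $i$ and of the vector at the test context, because the $B_i$ have equal means. By (1), the average return is at most $R(C)+(N+1)^2/K$. This proves the integer case.

#### A.2.2 Matching Moments

From now on $k<C$. We use two classical facts about a real polynomial $g$ of degree at most $d$.

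- *Markov's inequality:* $\|g'\|\le(2d^2/\Lambda)\|g\|$ in the supremum norm on $[0,\Lambda]$.
- *Chebyshev's growth bound:* $|g(1)|\le(2/s)^d\max_{[-s,s]}|g|$ for $0<s\le1$.

**Lemma A.1.** *For $\delta\in(0,1]$ there is $M=M(C,\delta)$ such that the following holds for every integer $L\ge1$. Let $T=\{u\in\bigcap_i\mathcal U_i:1\le|u|\le ML^2\}$. There are finitely supported nonnegative measures $E_1,\dots,E_k$ on $T$ with $\int|u|\,dE_i\le\delta$, such that $\int p\,d(B_i+E_i)$ does not depend on $i$ for any polynomial $p$ of degree at most $L$ with $p(0)=0$.*

*Proof.* Let $U=\{u\in\bigcap_i\mathcal U_i:|u|=1\}$. Since $k<C$, this set has an interior point $u^\circ$ relative to the hyperplane $\sum_au_a=1$. Choose $s\in(0,1]$ so that $u^\circ+t(u-u^\circ)\in U$ for every probability vector $u$ and every $|t|\le s$. Put $M=64k/(\delta s^2)$.

Suppose that $|p(u)|\le|u|$ on $T$, and write $p=\sum_{j=1}^Lp_j$ in homogeneous parts. For $u\in U$, the polynomial $g(t)=p(tu)/t$ is bounded by 1 on $[1,ML^2]$. On $[0,ML^2]$, Markov's inequality gives $\|g'\|\le(2/M)\|g\|$. Thus $\|g\|\le1+(2/M)\|g\|$, and so $\|g\|\le2$. Iterating Markov's inequality gives

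$$|p_j(u)|=\frac{|g^{(j-1)}(0)|}{(j-1)!}\le2\,(2/M)^{j-1}\qquad(u\in U).$$

Now apply Chebyshev's bound along lines through $u^\circ$. For every probability vector $u$, it gives $|p_j(u)|\le\frac4s\big(\frac4{Ms}\big)^{j-1}$. The linear part $p_1$ has the same integral under every $B_i$. Therefore

$$\Big|\int p\,d(B_i-B_1)\Big|\le\frac8s\sum_{j\ge2}\Big(\frac4{Ms}\Big)^{j-1}\le\frac{64}{Ms^2}=\frac\delta k.$$

By the separating hyperplane theorem, the functional $p\mapsto\int p\,d(B_i-B_1)$ lies in $\delta/k$ times the convex hull of the functionals $p\mapsto\pm p(u)/|u|$ with $u\in T$. This hull is compact, since $T$ is compact and the space has finite dimension. So the functional is integration against a finitely supported signed measure $\Delta_i$ on $T$ with $\int|u|\,d|\Delta_i|\le\delta/k$.

Set $E_i=\Delta_i^-+\sum_{j\ne i}\Delta_j^+$. Then $\int|u|\,dE_i\le\delta$. Moreover $B_i+E_i=(B_i-\Delta_i)+\sum_j\Delta_j^+$, which integrates $p$ exactly as $B_1+\sum_j\Delta_j^+$ does. ∎

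#### A.2.3 Bounding the Return

Set $\delta=\varepsilon/5$, $L=\lceil\log K\rceil$ and $\alpha=1/(8eML)$. It suffices to treat $N\le\alpha K/8$. Below, $o(1)$ refers to $K\to\infty$ and is uniform over learners.

Draw $i$ uniformly. Then draw the $q_x$ independently from $\frac12(B_i+E_i)$, completed to a probability measure by an atom at 0. This is possible because $E_i$ has mass at most $\delta$. These $k$ laws have equal moments up to degree $L$.

Call $x$ *basic* if $q_x$ came from the component $B_i$. Each context is basic with probability $1/2$, so $Q\ge(1-\delta)K/2$ with probability $1-o(1)$. If $Q=0$, use any fixed instance of the above form.

**Poisson sampling.** Draw independent counts $n_{x,a}\sim\mathrm{Poisson}(\alpha q_{x,a})$. Given their total, a random ordering of the corresponding pairs $(x,a)$ is an i.i.d. dataset. The total is $\mathrm{Poisson}(\alpha Q)$, so it is at least $N$ with probability $1-o(1)$. Run the learner on the first $N$ pairs, and output a fixed policy if there are too few. This changes its average return by $o(1)$.

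**The counts hide $i$.** Expand each probability $e^{-\alpha|u|}\prod_a(\alpha u_a)^{n_a}/n_a!$ as a power series in $u$. Summed over all count vectors, the terms of degree $j$ have total absolute value $(2\alpha|u|)^j/j!$. Terms of degree at most $L$ have the same expectation for all $i$, and $2\alpha|u|\le L/(4e)$.

For two values of $i$, the laws of the counts at one context therefore differ in total variation by at most

$$\sum_{j>L}\frac{(L/(4e))^j}{j!}\le\sum_{j>L}4^{-j}\le4^{-L}.$$

For any set of contexts, the distance is at most $K4^{-L}=o(1)$.

**The return.** The quantity $QJ(\hat\pi)$ is the sum over $x$ of $|q_x|$ times the expected reward of $\hat\pi$ at $x$. We bound its expectation in three parts.

- Contexts that are not basic contribute at most $K\delta/2$.
- Basic contexts with a nonzero count contribute at most $K\alpha/2$.
- Condition on $x$ being basic with zero count, an event of probability $e^{-\alpha}/2$. Since $|u|=1$ on the support of $B_i$, we still have $q_x\sim B_i$, independently of the other counts given $i$. The learner's action at $x$ is a randomized function of those other counts. By (1), these contexts contribute at most $\frac K2(R(C)+K4^{-L})$ in total.

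Hence the average return is at most $(R(C)+\delta)/(1-\delta)+o(1)$. This is below $R(C)+\varepsilon$ for large $K$, and some instance does no better than the average. ∎

**Removing ties.** Pay a known bonus $\eta$ for action 1 before step $H$. At step $H$, let each successful action other than $i$ pay 1 only with probability $1-\eta$. Then $\pi^*$ is unique and $\Phi$ remains ideal. Returns change by at most $H\eta$. Apart from the known bonus, the law of the data changes by at most $N\eta$ in total variation. Both changes vanish as $\eta\to0$.

### A.3 Proof of Proposition 4.1

An observation consists of an identifier $x$ and a label, which is *main*, *fork* or *dead*. The identifier is drawn uniformly at the start and stays fixed. The summary is the step together with the current label.

Draw independent uniform $\theta_h\in\{1,2\}$. Group the identifiers into $|\mathcal O|/6$ pairs. Independently for each pair and each $h$, assign the two values of $t_{x,h}\in\{1,2\}$ to its two members in uniformly random order.

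Episodes start at *main*, and *dead* is absorbing. The other transitions are as follows.

- At an odd step, action 2 leads to *fork*. Action 1 leads to *fork* with probability $\delta$ and to *main* otherwise.
- At an even step $h$, *main* leads to *main*. From *fork*, action $a$ leads to *main* if $a\in\{\theta_h,t_{x,h}\}$, and to *dead* otherwise.

The only reward is 1 at step $H$, paid if that step leads to *main*. The policy $\pi^*$ plays $\theta_h$ at forks and 1 elsewhere. It earns 1, and the summary is ideal.

The behavior policy plays 2 with probability $\delta/(1+\delta)$ at odd steps. At even steps it plays $t_{x,h}$ at *fork* and 1 at *main*. It never reaches *dead*. The pairs used by $\pi^*$ are (*main*, 1) at odd steps, (*main*, 1) at even steps, and (*fork*, $\theta_h$). They have probabilities $1$, $1-\delta$ and $\delta$ under $\pi^*$, and exactly $1/(1+\delta)$ times these values under $\pi_\beta$.

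The data do not depend on $\theta$. With probability at least $1-6N/|\mathcal O|$, the pair containing the test identifier is absent from the data. In that case, at each fork, $\theta_h$ and $t_{x,h}$ are independent and uniform given everything seen so far. The learner therefore dies there with probability $1/4$. While alive, it meets a fork with probability at least $\delta$ in each pair of steps. It survives with probability at most $(1-\delta/4)^{H/2}$. ∎

### A.4 Proof of Lemma 5.1

Let $n(v)$ be the number of positive integers strictly below $(k+1)b(v)$. Then $n(\emptyset)=k$. We also have $\sum_an(v,z,a)\le n(v)$, because the left side is either zero or an integer strictly below $(k+1)b(v)$.

Define the weighted harmonic mean

$$F(g,n)=\Big(\frac\gamma g+\frac{1-\gamma}n\Big)^{-1},$$

with $F=0$ when $gn=0$. It is nondecreasing, concave and homogeneous of degree one, so it is superadditive. Hence $\psi(v)=R(C)\,F(g(v),n(v))$ satisfies

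$$\sum_a\psi(v,z,a)\le\psi(v),\qquad \psi(\emptyset)=\frac{R(C)}{\gamma+(1-\gamma)/k}=1.$$

Working down from the root and assigning any slack to an arbitrary action gives a flow $f\ge\psi$. If $b(v)>1/(k+1)$, then $n(v)\ge1$, and

$$f(v)\ge R(C)\,F(g(v),1)=\frac{R(C)\,g(v)}{g(v)+\gamma(1-g(v))}.\qquad∎$$

### A.5 Proof of Theorem 5.1

#### A.5.1 Reduction to Summaries

Round each reward independently to a bit with the same mean, and keep only the record $\xi=(z_h,a_h,r_h)_{h\le H}$ of each episode.

For a law $\nu$ of $\xi$, let $\nu(v)$ be the probability of passing through the node $v$. Let $\nu^+(v)$ be the probability of doing so with reward bit 1 at the last step of $v$, and put $r_\nu=\nu^+/\nu$. By the chain rule, $\nu(v)=m_\nu(v)b_\nu(v)$. Here $m_\nu$ is the product of the conditional probabilities of the summaries in $v$, and the flow $b_\nu$ is the product of those of the actions, each given the preceding summaries and actions. Conditional laws on null events are chosen arbitrarily.

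An instance $w$ determines a law $\nu_w$ and a map $\pi^*:\mathcal Z\to\mathcal A$. Because $\Phi$ is ideal, the summaries under $\pi^*$ form a Markov chain $P_w$ with mean rewards $r_w$. Let $S_h$ be the set of nodes of length $h$ that agree with $\pi^*$, and let $S=\bigcup_{h\ge1}S_h$.

For $v\in S_h$, write $P_w(v)$ for its probability under the chain, $P_w(z\mid v)$ for the law of the next summary, and $r_w(v)$ for the mean reward at its last summary. Summing over the histories with summary path $v$ gives

$$P_w(v)\le C\nu_w(v),\qquad \nu_w(v,z)=\nu_w(v)P_w(z\mid v),\qquad \nu_w^+(v)=\nu_w(v)r_w(v).\tag{2}$$

Partition $[0,1]$ into intervals of length $1/(HN|\mathcal Z|)$. Put two instances in the same *class* if they have the same map $\pi^*$ and if their initial probabilities, transition probabilities and mean rewards on $\mathcal Z$ fall in the same intervals. The set $\Theta$ of classes satisfies

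$$\log|\Theta|\le|\mathcal Z|\log|\mathcal A|+3|\mathcal Z|^2\log(HN|\mathcal Z|).\tag{3}$$

#### A.5.2 Stability Guarantee

Let $\zeta=1-C/(k+1)>0$. For any law $\nu$, define

$$\bar m_\nu(v)=\min\{m_\nu(v),C\nu(v)\}\,\mathbf 1\Big\{b_\nu(v)>\frac1{k+1}\Big\},\qquad\kappa_\nu(v)=\bar m_\nu(v)\,r_\nu(v).$$

Note that $\kappa_\nu\le C\nu^+$.

**Lemma A.2.** *Let $\nu'$ be a mixture of laws $\nu_{w'}$ of instances in one class. Let $\nu$ be any law, and put $\delta=\|\nu-\nu'\|_1+1/N$. Then every $w$ in that class satisfies*

$$\sum_{v\in S}\big|P_w(v)r_w(v)-\kappa_\nu(v)\big|\le11\,CH^2\delta/\zeta.$$

*Proof.* Write $P=P_w$ and $r=r_w$. Within a class, rewards differ by at most $1/(HN)$, and so do initial laws and transition rows in $\ell_1$. Hence the path laws on $S_h$ differ by at most $1/N$ in $\ell_1$. We claim that, for every $h$ at which the expressions are defined,

$$\sum_{S_h}(P-C\nu)_+\le C\delta,\qquad\sum_{v\in S_h}\sum_z|\nu(v,z)-\nu(v)P(z\mid v)|\le2\delta,\qquad\sum_{S_h}|\nu^+-\nu r|\le2\delta.\tag{4}$$

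Indeed, by (2), each left side is at most $1/N$ when $\nu$ is replaced by a law $\nu_{w'}$ from the class. Each is convex in $\nu$, so the same holds for $\nu'$. Finally, they are Lipschitz in $\nu$ with constants $C$, 2 and 2.

Let $e_h=\sum_{S_h}|P-m_\nu|$, so that $e_0=0$. Using $P\le C\nu+(P-C\nu)_+$ and the first two bounds in (4),

$$e_{h+1}\le e_h+\sum_{v\in S_h}P(v)\,\|P(\cdot\mid v)-\nu(\cdot\mid v)\|_1\le e_h+4C\delta.$$

Thus $e_h\le4CH\delta$, and consequently $\sum_{S_h}(m_\nu-C\nu)_+\le5CH\delta$.

Next, $0\le m_\nu-\bar m_\nu\le(m_\nu-C\nu)_+/\zeta$ at every node. If $b_\nu>1/(k+1)$, this is immediate. Otherwise it follows from $m_\nu-C\nu=m_\nu(1-Cb_\nu)\ge\zeta m_\nu$. Therefore $\sum_{S_h}|P-\bar m_\nu|\le9CH\delta/\zeta$.

Finally, $\bar m_\nu\le C\nu$ gives

$$|Pr-\kappa_\nu|\le|P-\bar m_\nu|+C\,|\nu r-\nu^+|.$$

Sum over $S_h$, use the third bound in (4), and sum over $h$. ∎

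#### A.5.3 Performance Guarantee

First let $w$ be drawn from a known, finitely supported prior, and let $\theta$ be its class. For $0\le t<N$, define the two forecasts

$$\nu^t=\mathbb E[\nu_w\mid\xi_{1:t}],\qquad\nu^{t,\theta}=\mathbb E[\nu_w\mid\xi_{1:t},\theta].$$

The chain rule for mutual information gives

$$\sum_{t<N}\mathbb E\,\mathrm{KL}(\nu^{t,\theta}\,\|\,\nu^t)=I(\theta;\xi_{1:N})\le\log|\Theta|.$$

By Pinsker's inequality, there is a $t$, depending only on the prior, for which $D=\|\nu^{t,\theta}-\nu^t\|_1$ satisfies $\mathbb ED\le\sqrt{2\log|\Theta|/N}$.

Condition on $\xi_{1:t}$, and write $\nu=\nu^t$ and $\kappa=\kappa_\nu$. Let $g(v)$ be the posterior probability that $v$ agrees with $\pi^*$. This is a flow. The learner plays the flow $f$ that Lemma 5.1 gives for $b_\nu$ and $g$. Grouping prefixes by their summary path in Lemma 3.1 yields

$$J_w(f)\ge\sum_{v\in S}P_w(v)r_w(v)f(v)+\gamma C\sum_{v\notin S}\nu_w^+(v)f(v).$$

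Here and below, sums run over nonempty nodes.

Average over $w$ given $\theta$. This replaces $\nu_w^+$ by $(\nu^{t,\theta})^+$, which differs from $\nu^+$ by at most $HD$ in total over all nodes. Put $\mathcal E=11CH^2(D+1/N)/\zeta$. Using $\gamma C\le2$, $C\nu^+\ge\kappa$ and Lemma A.2, we obtain

$$\mathbb E[J_w(f)\mid\theta]\ge\sum_{v\in S}\kappa f+\gamma\sum_{v\notin S}\kappa f-\mathcal E-2HD,\qquad\mathbb E[J_w(\pi^*)\mid\theta]\le\sum_{v\in S}\kappa+\mathcal E.$$

Now average over $\theta$, on which $\kappa$ and $f$ do not depend. The main terms become $\sum_v\kappa f\,[g+\gamma(1-g)]$ and $\sum_v\kappa g$. Since $\kappa$ vanishes unless $b_\nu>1/(k+1)$, Lemma 5.1 shows that the first is at least $R(C)$ times the second. Averaging over the data gives

$$\mathbb E\big[J_w(f)-R(C)J_w(\pi^*)\big]\ge-\frac{24CH^2}\zeta\Big(\sqrt{\frac{2\log|\Theta|}N}+\frac1N\Big).\tag{5}$$

It remains to remove the prior. Maps from the finite set of possible $\xi_{1:N}$ to flows form a compact convex set, and the expected return on each instance is affine on this set. By (5) and von Neumann's minimax theorem, for any finite set of instances there is one such map that meets the bound (5) on each of them. By compactness, one map meets it on all instances. The theorem follows from (3) and $1/\zeta\le2C/(k+1-C)$. ∎

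### A.6 Proof of Theorem 6.1

Let $s$ be the indicator of $S^*$. On $S^*$, put $\omega=1/b\in[1,C]$. Then $J(\pi^*)=\sum_y\sigma s\omega$. Since $\pi^*$ is optimal,

$$\sum_y\sigma=J(\pi_\beta)\le J(\pi^*).\tag{6}$$

Define $\mathcal L(p)=\sum_y\sigma\,G'(f_p)(s-f_p)$. Let $\widehat{\mathcal L}(p)$ be its empirical version, in which the sum against $\sigma$ is replaced by the reward-weighted sum over logged prefixes, divided by $N$. Then $N\widehat{\mathcal L}(p)$ is the derivative of the objective at $p$ in the direction of the point mass at $\pi^*$. Hence $\widehat{\mathcal L}(\hat p)\le0$.

**Estimation error.** We have $0\le G'\le3$, and $G'$ is $C$-Lipschitz. So $f\mapsto G'(f)(s-f)$ is $(C+3)$-Lipschitz on $[0,1]$. The functions $f_p$ form the convex hull of $|\Pi|$ indicators, whose Rademacher average is at most $\sqrt{2\log|\Pi|/N}$ by Massart's lemma. Symmetrization and the contraction inequality, applied at each of the $H$ steps, give

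$$\mathbb E\mathcal L(\hat p)\le\mathbb E\sup_p\big(\mathcal L(p)-\widehat{\mathcal L}(p)\big)\le2(C+3)H\sqrt{2\log|\Pi|/N}.\tag{7}$$

**A pointwise inequality.** Let $J(p)$ be the expected return of a policy drawn from $p$, and write $f=f_p$. Lemma 3.1 and $\lambda$ times (6) give

$$J(p)-\frac2CJ(\pi^*)+\mathcal L(p)\ \ge\ \sum_y\sigma\,\Psi,$$

where

$$\Psi=s\omega\Big(f-\frac2C-\lambda\Big)+(1-s)\frac{C}{C-1}f+\lambda+G'(f)(s-f).$$

We check that $\Psi\ge0$, using $G'(f)=\frac C{C-1}+\lambda C(2-Cf)_+$. Since $\Psi$ is affine in $\omega$, three cases suffice.

- If $s=0$, then $\Psi=\lambda\big(1-Cf(2-Cf)_+\big)\ge0$.
- If $s=1$ and $\omega=C$, then expanding gives $\Psi=\lambda(Cf-1)^2$ for $f\le2/C$. For $f\ge2/C$, $\Psi$ is affine in $f$ with slope $C-\frac C{C-1}\ge0$, so it stays nonnegative.
- If $s=1$ and $\omega=1$, then for $f\le2/C$ the coefficient of $\omega$ is nonpositive, so $\Psi$ is at least its value at $\omega=C$. For $f\ge2/C$, we have $\Psi=f-\frac2C+(1-f)G'(f)\ge0$.

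Thus $J(\hat p)\ge\frac2CJ(\pi^*)-\mathcal L(\hat p)$, and (7) completes the proof. ∎
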